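\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,9in}]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ngen}{n_{\mathrm{gen}}}
\newcommand{\nall}{n_{\mathrm{all}}}

\begin{document}
\title{A sharp analysis of the memory capacity of deep neural networks:\\ one real label per parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The boundary between the underparametrised and overparametrised regimes is usually placed where the number $P$ of parameters equals the number of real labels to be fitted. This is correct for linear models. For deep networks, it is only known up to constant factors, since existing constructions duplicate neurons or leave entire layers unused \cite{yun,mt,madden}. In the present paper, we show that the constant is one. A sigmoidal network of any depth, with $d$ inputs, $H$ hidden neurons and $q$ outputs, fits \textit{all} labels on $P/q-5H-2d$ generic inputs, while more than $P/q$ is impossible. With one hidden layer and one output, $\lceil (n-1)/d\rceil$ neurons suffice for $n$ inputs. For ReLU and its smooth variants, we determine the capacity on arbitrary distinct inputs up to an additive term $9H$, and we show that the capacity on generic inputs is $(1-o(1))P/q$ for wide networks with at least two hidden layers. The proofs construct a network which vanishes on the sample and has a surjective Jacobian. The continuous Newton method then reaches every vector of labels.
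\end{abstract}

\section{Introduction}

Modern neural networks are commonly trained until they fit their data exactly. The size at which this becomes possible, called the interpolation threshold, plays a central role in the theory of overparametrisation. It is, for instance, where the peak of the double descent curve is observed \cite{belkin}.

A linear model with $P$ parameters fits $P$ real labels, and it is customary to apply the same count to networks. Half of this rule is a theorem, because $P$ parameters cannot fill a space of dimension larger than $P$. The other half is not automatic. A square system of non-linear real equations may have no solution, and a Jacobian of full rank only yields some open set of attainable labels.

The study of this question goes back to Baum \cite{baum}, who fitted $n$ binary labels on points in general position in $\R^d$ with $\lceil n/d\rceil$ threshold units. For real labels, one hidden layer with about $4n/d$ ReLU neurons \cite{belm} or $2n/d$ analytic neurons \cite{mt} is known to suffice. For deep networks, the order of magnitude has been obtained in several settings \cite{yun,madden,yang}. These works leave open whether a network can really use all of its parameters.

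In this paper, we consider fully connected networks
\begin{align}
h_0=x\in\R^d,\qquad h_l=\sigma(W_lh_{l-1}+b_l)\in\R^{d_l}\quad(1\le l\le L),\qquad f_\theta(x)=W_{L+1}h_L+b_{L+1}\in\R^q,
\label{model}
\end{align}
where $\theta\in\R^P$ gathers the weights and biases. We say that the inputs $x_1,\ldots,x_n$ are \textit{memorised} if the map
\begin{align}
E:\R^P\to\R^{qn},\qquad E(\theta)=\big(f_\theta(x_1),\ldots,f_\theta(x_n)\big)
\label{eval}
\end{align}
is onto.

Our contribution is to show that generic inputs are memorised up to $qn\approx P$, at every depth for sigmoids and for every $L\ge2$ for rectifiers. The bounds are non-asymptotic, and the widths of the layers need not be comparable. All the results for deep networks come from a \textit{regular zero}, i.e.\ a point $\theta^*$ such that $E(\theta^*)=0$, $E$ is $C^1$ near $\theta^*$ and $DE(\theta^*)$ is onto. Starting from $\theta^*$, Neuberger's continuous Newton method \cite{neuberger} reaches all small labels, and rescaling the output layer gives the others. The usual way to obtain a regular zero is to subtract a network from a copy of itself \cite{chizat,mt}, which wastes half of the parameters. We replace this step by the Borsuk--Ulam theorem for sigmoids, and by explicit triangular systems for rectifiers.

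\section{Memory capacity of sigmoidal networks}

\subsection{Statistical model}

We make a weak assumption on the design and none on the labels.

\begin{assump}\label{a:design}
We have $X_i=\Psi(Z_i)$, where
\begin{itemize}
\item $Z_1,Z_2,\ldots$ are independent and have densities on a connected open set $\Omega\subset\R^\nu$;
\item $\Psi:\Omega\to\R^d$ is real analytic, and its image is not contained in an affine hyperplane.
\end{itemize}
\end{assump}

This covers every density on $\R^d$ and the uniform distribution on the sphere. It also covers data of low intrinsic dimension, such as points on the moment curve.

\begin{assump}[Sigmoids]\label{a:sig}
The function $\sigma$ is real analytic and odd, $\sigma'>0$, and $\sigma(t)\to1$, $\sigma'(t)\to0$ as $t\to+\infty$.
\end{assump}

Examples are $\tanh$, $\mathrm{erf}$ and $\frac2\pi\arctan$. The logistic function defines the same networks as $\tanh$, so that our results apply to it too.

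\medskip
\textbf{Notation:} We set $d_0=d$ and
\[
P=\sum_{l=1}^Ld_l(d_{l-1}+1)+q(d_L+1),\qquad H=\sum_{l=1}^Ld_l,\qquad w=\min_{1\le l\le L}d_l .
\]
We denote by $\ngen$ the largest $n$ such that $X_1,\ldots,X_n$ are memorised with probability one. The labels may thus be chosen after seeing the inputs.

\subsection{Capacity via the Borsuk--Ulam theorem}

The two theorems below are proved in Appendix \ref{app:sig}.

\begin{theo}[One hidden layer]\label{th:shallow}
Let Assumptions \ref{a:design} and \ref{a:sig} hold, with $L=q=1$ and $d_1=k$. Then
\[
\ngen\ge kd+1 .
\]
\end{theo}

\begin{theo}[Arbitrary depth]\label{th:deep}
Let Assumptions \ref{a:design} and \ref{a:sig} hold, with $L\ge1$ and $w\ge2q+4$. Then
\[
\frac Pq-5H-2d\ \le\ \ngen\ \le\ \frac Pq .
\]
\end{theo}

\begin{rem}
A loss of order $H$ cannot be avoided in general. Take $\sigma=\frac2\pi\arctan$, $d=L=q=1$ and $d_1=k$, so that $P=3k+1$. The derivative of $f_\theta$ is a rational function whose numerator has degree at most $2k-2$. Fitting $n$ alternating labels requires $n-2$ critical points. Hence $\ngen\le2k<P-H$.
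\end{rem}

\subsection{Discussion of the results}

\begin{itemize}
\item Theorem \ref{th:shallow} shows that Baum's count remains valid for real labels. The proof fixes the norm of each hidden weight vector and makes all the hyperplanes pass through one point. This submodel has exactly $kd+1$ parameters, so its capacity equals its dimension.
\item For $L\ge2$, we have $P\ge wH/2$ and $P\ge wd$. Theorem \ref{th:deep} therefore gives $\ngen\ge(1-12q/w)P/q$, uniformly in the depth and in the input dimension.
\item The intrinsic dimension $\nu$ of the data plays no role in the bounds.
\end{itemize}

\section{Memory capacity of rectifier networks}

\subsection{Main results}

We now turn to activations such as ReLU, softplus, GELU, SiLU and ELU, which are not odd.

\begin{assump}[Rectifiers]\label{a:rec}
The function $\sigma$ is locally Lipschitz, it is $C^1$ outside a bounded interval, and $\sigma'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.
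\end{assump}

Let $\nall$ be the largest $n$ such that \textit{any} $n$ distinct inputs are memorised. Such inputs may lie on the first coordinate axis, in which case only one column of $W_1$ matters. The relevant number of parameters is then
\[
P_1=P-(d-1)d_1 .
\]

\begin{theo}[Arbitrary inputs]\label{th:all}
Let Assumption \ref{a:rec} hold, with $L\ge2$ and $w\ge2q+4$. Then
\[
\frac{P_1}q-9H\ \le\ \nall\ \le\ \frac{P_1}q .
\]
\end{theo}

\begin{theo}[Generic inputs]\label{th:gen}
Let Assumptions \ref{a:design} and \ref{a:rec} hold, with $L\ge2$. Then, for an absolute constant $C$,
\[
\Big(1-C(q/w)^{1/4}\Big)\frac Pq\ \le\ \ngen\ \le\ \frac Pq .
\]
\end{theo}

The proofs are given in Appendix \ref{app:rec}. As a consequence, we obtain the size of the smallest interpolating network, up to an additive term that does not depend on $n$.

\begin{cor}
Let Assumption \ref{a:design} hold, together with Assumption \ref{a:sig} or \ref{a:rec}. Let $H^*$ be the smallest number of hidden neurons in an architecture \eqref{model}, of any depth, with $\ngen\ge n$. Then
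\[
2\sqrt{qn}-2(d+q+1)\ \le\ H^*\ \le\ 2\sqrt{qn}+36q+2 .
\]
For rectifiers, the same holds with $\nall$ in place of $\ngen$.
\end{cor}

\begin{proof}
Separating even and odd layers gives $\sum_{l\ge2}d_ld_{l-1}\le H^2/4$. Hence $qn\le P\le(H/2+d+q+1)^2$. For the upper bound, apply Theorem \ref{th:deep} or Theorem \ref{th:all} with $L=2$ and $d_1=d_2=\lceil\sqrt{qn}\rceil+18q$.
\end{proof}

\subsection{Comparison with previous results}

For one hidden layer, the closest work is that of Madden and Thrampoulidis \cite{mt}. They obtain a capacity of about $kd/2$ for non-polynomial analytic activations, by computing the generic rank of the Jacobian and then doubling the network. Theorem \ref{th:shallow} removes this factor two for sigmoids. When $d=1$, Sontag \cite{sontag92} interpolates about $2k$ points, which is better than our bound in that case.

For two hidden layers, Huang \cite{huang} fits the labels up to an arbitrarily small error with $2\sqrt{(q+2)n}$ sigmoids. Yun, Sra and Jadbabaie \cite{yun} fit about $d_1d_2/(4q)$ points exactly with ReLU, and about $d_1d_2/q$ points with the hard tanh. The latter count already uses the middle layer fully. Their deep construction, however, works with disjoint pairs of consecutive layers and does not exploit $W_1$. For a deep ReLU network of constant width, it stores about one label for every eight parameters, against one per parameter in Theorem \ref{th:all}. The orders of magnitude for general non-polynomial activations, and for ReLU in terms of width and depth, are given in \cite{madden} and \cite{yang}. To our knowledge, no earlier result attains the constant one for all the layers of a deep network simultaneously.

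We borrow the zigzag pre-activations and the forwarding of partial sums from \cite{yun}, and the use of saturation to switch neurons off from \cite{huang}. Discrete labels obey different laws \cite{vershynin,vardi}, since one parameter can encode many of them.

\section{Conclusion and perspectives}

This work shows that counting parameters locates the interpolation threshold of deep networks with the correct constant, for sigmoids and for rectifiers.

Our bounds do not cover rectifier networks with a single hidden layer, and they are not informative when $q$ is comparable with the widths. They also give no control on the size of the weights. Finally, the construction for sigmoids is topological, and it would be interesting to know whether a regular zero can be computed in polynomial time in the setting of Theorem \ref{th:deep}.

\appendix

\section{Proofs of Theorem \ref{th:shallow} and Theorem \ref{th:deep}}\label{app:sig}

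The upper bounds in all our theorems follow from Fact (F3) of Appendix \ref{app:facts}, applied to $E$. For $\nall$, we take the inputs on the first axis. From now on we prove the lower bounds. A subset of a memorised set is memorised, so it is enough to treat one value of $n$ at least as large as the announced bound.

\subsection{The continuous Newton method}

We use the following form of Neuberger's theorem \cite{neuberger}. The Newton direction is the least norm one and is bounded through the smallest singular value, as in \cite{caron}. For a matrix $J$, we write $s_{\min}(J)=\min_{\Vert y\Vert_2=1}\Vert J^\top y\Vert_2$.

\begin{lem}\label{l:newton}
Let $\Phi$ be a $C^1$ map between Euclidean spaces, defined near the closed ball of radius $r$ centred at $\omega_0$. Assume that $s_{\min}(D\Phi)\ge s>0$ on this ball and that $\Vert\Phi(\omega_0)\Vert_2<sr$. Then $\Phi$ has a regular zero in the ball.
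\end{lem}

\begin{proof}
By Peano's theorem, the equation $\dot\omega=-D\Phi(\omega)^\dagger\Phi(\omega_0)$ has a solution starting at $\omega_0$. Its speed is less than $r$, so it remains in the ball up to time one. Along this solution, $\Phi(\omega(t))=(1-t)\Phi(\omega_0)$.
\end{proof}

\begin{lem}\label{l:regular}
(i) If $\Phi$ has a regular zero, then so does every map which is sufficiently $C^1$-close to $\Phi$ on a neighbourhood of this zero. (ii) If the map $E$ in \eqref{eval} has a regular zero, then it is onto.
\end{lem}

\begin{proof}
Part (i) is immediate from Lemma \ref{l:newton}. Given $Y\in\R^{qn}$, part (i) shows that $E(\theta)=\varepsilon Y$ has a solution for small $\varepsilon>0$. It remains to divide $W_{L+1}$ and $b_{L+1}$ by $\varepsilon$.
\end{proof}

\subsection{Two technical lemmas}

In the rest of this appendix, a \textit{feature map} is an analytic map $u:\Omega\to\R^r$ whose coordinates are linearly independent and which vanishes at a fixed point $z_0\in\Omega$. By Assumption \ref{a:design}, $\Psi-\Psi(z_0)$ is a feature map.

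The first lemma says that neurons with very different gains cannot cancel each other, whatever their directions.

\begin{lem}\label{l:indep}
Let $u$ be a feature map, let $V$ be a finite dimensional space of analytic functions on $\Omega$, and let $k\ge1$. There exist $\rho_1,\ldots,\rho_k>0$ such that, for all unit vectors $\eta_1,\ldots,\eta_k\in\R^r$, the functions $\sigma(\rho_j\eta_j^\top u)$, $j=1,\ldots,k$, are linearly independent modulo $V$.
\end{lem}

\begin{proof}
Let $K\subset\Omega$ be a closed ball centred at $z_0$. The supremum norm $\Vert\cdot\Vert_K$ is a norm on the analytic functions on $\Omega$. Assume that $\rho_1,\ldots,\rho_{k-1}$ have been chosen. By compactness, there is $c>0$ such that
\[
\Big\Vert v+\sum_{j<k}a_j\sigma(\rho_j\eta_j^\top u)\Big\Vert_K\ge c\big(\Vert v\Vert_K+\Vert a\Vert_2\big)
\]
for all $v\in V$, all $a$ and all unit vectors $\eta_j$. If no value of $\rho_k$ were suitable, then for every $\rho>0$ we would have an identity
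\[
\sigma(\rho\,\eta^\top u)=v+\sum_{j<k}a_j\sigma(\rho_j\eta_j^\top u),
\]
in which $\eta$, $v$, $a$ and the $\eta_j$ depend on $\rho$. The left hand side is bounded by one, so $v$ and $a$ remain bounded. Along some sequence $\rho\to\infty$, the vector $\eta$ therefore converges to a unit vector $\eta_\infty$, and the right hand side converges uniformly on $K$ to a continuous function. This function vanishes at $z_0$. It also has modulus one wherever $\eta_\infty^\top u\ne0$, which is a dense subset of $K$. This is a contradiction.
\end{proof}

The second lemma is a dimension count, in the spirit of \cite{sontag97}.

\begin{lem}\label{l:dim}
Let $\Xi$ be a smooth manifold of dimension $p$, and let $\psi:\Xi\times\Omega\to\R$ be smooth. Assume that each $\psi(\xi,\cdot)$ is analytic and not identically zero. Then the set
\[
\{(\xi,z_1,\ldots,z_n):\ \psi(\xi,z_i)=0\text{ for all }i\}
\]
is covered by countably many manifolds of dimension $p+n\nu-n$, on each of which the projection to $\Xi$ is a submersion.
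\end{lem}

\begin{proof}
For multi-indices $\alpha_1,\ldots,\alpha_n$, consider the set where $\partial_z^{\alpha_i}\psi(\xi,z_i)=0$ and $\nabla_z\partial_z^{\alpha_i}\psi(\xi,z_i)\ne0$ for all $i$. The $i$-th equation can be solved locally for one coordinate of $z_i$, so this set is a manifold with the stated properties. A zero of $\psi(\xi,\cdot)$ has a finite order $m\ge1$, and it satisfies the two conditions for some multi-index of length $m-1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:shallow}}

Given a feature map $u$ and gains $\rho_1,\ldots,\rho_k$, define for $\xi=(\xi_1,\ldots,\xi_k)\in(\R^r)^k$
\begin{align}
\psi_\xi=\sum_{j:\,\xi_j\ne0}\Vert\xi_j\Vert_2\ \sigma\Big(\rho_j\frac{\xi_j^\top u}{\Vert\xi_j\Vert_2}\Big).
\label{family}
\end{align}
This function depends continuously on $\xi$. The dependence is smooth on each \textit{stratum}, i.e.\ on each set where $\{j:\xi_j\neq0\}$ is fixed. Since $\sigma$ is odd, we have $\psi_{\lambda\xi}=\lambda\psi_\xi$ for every real $\lambda$.

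\begin{lem}\label{l:onto}
Let the gains be given by Lemma \ref{l:indep} for a space $V$ containing the constants.
\begin{enumerate}
\item[(i)] If $n=kr$, then $\xi\mapsto(\psi_\xi(z_i))_{i\le n}$ maps onto $\R^n$ for almost every $(z_i)\in\Omega^n$.
\item[(ii)] If $n=kr+1$, the same holds for $(\xi,c)\mapsto(\psi_\xi(z_i)+c)_{i\le n}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\xi$ in the unit sphere of $\R^n$, the function $\psi_\xi$ is not identically zero. The strata of this sphere have dimension at most $n-1$, so the manifolds in Lemma \ref{l:dim} have dimension less than $n\nu$. By (F3), their projections to $\Omega^n$ are null sets. Thus, for almost every $(z_i)$,
\begin{align}
\psi_\xi(z_1)=\cdots=\psi_\xi(z_n)=0\quad\Longrightarrow\quad\xi=0 .
\label{nozero}
\end{align}
Fix such points and any $y\in\R^n$. The map $(\xi,\lambda)\mapsto(\psi_\xi(z_i)-\lambda y_i)_{i\le n}$ is continuous and odd from the unit sphere of $\R^{n+1}$ to $\R^n$. By the Borsuk--Ulam theorem (F1), it has a zero. By \eqref{nozero}, this zero has $\lambda\ne0$, and $\xi/\lambda$ is a preimage of $y$. This proves (i). The proof of (ii) is identical, with $(\xi,c)$ in place of $\xi$.
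\end{proof}

Theorem \ref{th:shallow} is part (ii) with $u=\Psi-\Psi(z_0)$ and $r=d$.

\subsection{Proof of Theorem \ref{th:deep}}

\subsubsection{Key lemma}

In order to stack layers, we need solutions which survive perturbations.

\begin{lem}\label{l:key}
Let $g$ be a non-constant analytic function on $\Omega$. Let the gains be given by Lemma \ref{l:indep} for a space $V$ containing $1$ and $g$, and let $n=kr$. For almost every $(z_i)\in\Omega^n$, there exists $c\in\R$ such that the map
\[
\xi\mapsto\big(g(z_i)+c+\psi_\xi(z_i)\big)_{i\le n}
\]
has a regular zero at which all the $\xi_j$ are non-zero.
\end{lem}

\begin{proof}
By Lemma \ref{l:onto}, for almost every $(z_i)$, a zero exists for every $c$. We show that, outside a null set of $(c,z_1,\ldots,z_n)\in\R\times\Omega^n$, every zero has the required properties. Fubini's theorem then concludes the proof. The function $g+c+\psi_\xi$ is never identically zero, so Lemma \ref{l:dim} applies on each stratum, with parameter $(\xi,c)$.

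First, a stratum on which some $\xi_j$ vanishes has dimension at most $n-1$. The corresponding manifolds have dimension at most $n\nu$, and they project to null subsets of $\R\times\Omega^n$. We may therefore restrict $\xi$ to the open stratum, for which the manifolds have dimension $n\nu+1$.

Next, let $\mathcal N$ be the set of $(\xi,c)$ such that $-c$ is a critical value of $g+\psi_\xi$. It is a countable union of compact sets, and it is null by Sard's theorem (F2) and Fubini's theorem. Its preimage in each manifold is null, because the projection is a submersion. By (F3), the image of this preimage in $\R\times\Omega^n$ is null as well. We may therefore restrict attention to the manifold
\[
\mathcal M=\big\{(\xi,c,z_1,\ldots,z_n):\ (g+c+\psi_\xi)(z_i)=0,\ \nabla(g+\psi_\xi)(z_i)\ne0\ \text{ for all }i\big\}.
\]

Finally, discard the critical values of the projection $\mathcal M\to\R\times\Omega^n$, which form a null set by (F2). The two spaces have the same dimension, so the differential of the projection is injective at all remaining points. If $\dot\xi$ is in the kernel of the derivative of $\xi\mapsto(\psi_\xi(z_i))_i$, then $(\dot\xi,0,\ldots,0)$ is tangent to $\mathcal M$ and projects to zero. Hence $\dot\xi=0$, and this $n\times n$ derivative is invertible.
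\end{proof}

\subsubsection{A triangular system}

Let $k_0=d$ and, for $1\le l\le L$,
\[
k_l=q\Big\lfloor\frac{d_l-q-1}q\Big\rfloor\ge d_l-2q,\qquad n_l=\frac{k_lk_{l-1}}q,\qquad n=\sum_{l=1}^Ln_l .
\]
Then
\[
P-qn\le2qd+2q\sum_{l\ge2}(d_l+d_{l-1})+H+2qd_L\le q(2d+5H),
\]
so it suffices to memorise $n$ inputs.

Fix a partition of $\{1,\ldots,n\}$ into blocks $S_1,\ldots,S_L$ of sizes $n_1,\ldots,n_L$. Let $t$ denote the first coordinate of the input, and let $\one$ denote a vector of ones. For $\omega=(A_l,C_l,c_l)_{l\le L}$, with $A_l\in\R^{k_l\times k_{l-1}}$, $C_l\in\R^{q\times k_l}$ and $c_l\in\R^q$, define the following functions on $\Omega$:
\[
u_0=\Psi-\Psi(z_0),\qquad s_0=t\one,\qquad u_l=\sigma(A_lu_{l-1}),\qquad s_l=s_{l-1}+C_lu_l+c_l .
\]
Let $\Phi(\omega)\in\R^{qn}$ collect the vectors $s_l(z_i)$ for $1\le l\le L$ and $i\in S_l$. We claim that $\Phi$ has a regular zero for almost every $(z_i)$.

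We choose the layers in order. Assume that the first $l-1$ layers have been chosen from the points in $S_1,\ldots,S_{l-1}$ only, that $u_{l-1}$ is a feature map, and that no coordinate of $s_{l-1}$ is constant. This holds for $l=1$. Apply Lemma \ref{l:indep} to $u_{l-1}$, with $k_l$ neurons and with $V$ spanned by $1$ and the coordinates of $s_{l-1}$. Assign $k_l/q$ of these neurons to each output coordinate.

For almost every position of the points in $S_l$, Lemma \ref{l:key} applies to each coordinate $g$ of $s_{l-1}$. It provides $c_l$ and, through \eqref{family}, the matrices $A_l$ and $C_l$. With this choice, $s_l$ vanishes on $S_l$, and the derivative of $(s_l(z_i))_{i\in S_l}$ with respect to $(A_l,C_l)$ is onto. Independence modulo $V$ and $\sigma(0)=0$ show that $u_l$ is a feature map and that no coordinate of $s_l$ is constant. The induction can thus continue.

The equations for $S_l$ do not involve the later layers. Hence $D\Phi$ is block triangular with surjective diagonal blocks, and the zero is regular. By Lemma \ref{l:regular}(i), the set of $(z_i)$ for which a regular zero exists is open, hence measurable. Applying Fubini's theorem block by block shows that its complement is null, as claimed.

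\subsubsection{End of the proof of Theorem \ref{th:deep}}

With probability one, the claim holds for each of the finitely many partitions, and the values $t_i$ of $t$ on the sample are distinct. We use the partition in which $S_1,\ldots,S_L$ are consecutive for the increasing order of the $t_i$. Let $\chi_l$ be the indicator of $S_1\cup\cdots\cup S_l$, with $\chi_0=0$. We now approximate $\Phi$ by a network which uses one gate, $k_l$ working neurons and $q$ carriers in layer $l$. The other neurons are left disconnected.

The gates are $\gamma_0=t$ and $\gamma_l=\sigma(G_l(\gamma_{l-1}-\tau_l))$ for $1\le l<L$, with $G_l>0$. Each $\gamma_l$ is a strictly increasing function of $t$. We can therefore choose $\tau_l$ to separate the values of $\gamma_{l-1}$ on $S_l$ from those on $S_{l+1}$. Given $\delta>0$, we then take $G_l$ so large that $\tilde\chi_l=(1-\gamma_l)/2$ is within $\delta$ of $\chi_l$ on the sample. We set $\tilde\chi_0=0$. The gates do not depend on $\omega$.

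The working neurons are given by $\tilde u_0=x-\Psi(z_0)$ and
\[
\tilde u_l=\sigma\big(A_l\tilde u_{l-1}-B\tilde\chi_{l-1}\one\big),
\]
where $B>0$. The carriers of layer $l$ are $\sigma(\varepsilon v_l)$, where $v_1=t\one$ and
\[
v_{l+1}=\frac{\sigma(\varepsilon v_l)}{\varepsilon\sigma'(0)}+C_l\tilde u_l+c_l+\tilde\chi_l\,(C_{l+1}\one-c_{l+1}).
\]
The last term is omitted for $l=L$, and $v_{L+1}$ is the output. This is a network of the form \eqref{model}, whose parameter $\theta(\omega)$ is a smooth function of $\omega$.

For fixed $B$, as $\varepsilon,\delta\to0$, its output on the sample converges in $C^1$, locally in $\omega$, to
\[
t\one+\sum_{l=1}^L\Big[C_l\tilde u_l+c_l+\chi_{l-1}(C_l\one-c_l)\Big],
\]
where $\tilde u_l$ is now computed with $\chi$ in place of $\tilde\chi$. Consider a point of $S_m$. For $l\le m$, we have $\chi_{l-1}=0$ and $\tilde u_l=u_l$ at this point. For $l>m$, we have $\chi_{l-1}=1$, and $\tilde u_l\to-\one$ in $C^1$ as $B\to\infty$ by Assumption \ref{a:sig}, so that the $l$-th bracket tends to zero. The limit of the whole expression is therefore $s_m$.

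Choosing $B$ large, and then $\varepsilon$ and $\delta$ small, makes $\omega\mapsto E(\theta(\omega))$ arbitrarily $C^1$-close to $\Phi$ near its regular zero. By Lemma \ref{l:regular}(i) and the chain rule, $E$ has a regular zero. Lemma \ref{l:regular}(ii) completes the proof.

\section{Proofs of Theorem \ref{th:all} and Theorem \ref{th:gen}}\label{app:rec}

\subsection{Reduction to ReLU}

It suffices to construct, for the activation $y\mapsto y_+$, a regular zero at which no pre-activation vanishes on the sample. Indeed, under Assumption \ref{a:rec}, $\sigma(My)/M\to y_+$ in $C^1$ on compact subsets of $\R\setminus\{0\}$ as $M\to\infty$. By Lemma \ref{l:regular}(i), the network with activation $\sigma(M\cdot)/M$ then has a regular zero for large $M$. The factor $M$ can be absorbed in the weights, and Lemma \ref{l:regular}(ii) applies. Unused neurons are given bias one and zero weights.

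We order the inputs by a linear form $t$ which takes distinct values on them, and we cut them into consecutive blocks $S_1,\ldots,S_L$. We write $S_{\le l}$ and $S_{>l}$ for the corresponding unions. A function on the sample is \textit{available after layer $l$} if it is an affine combination of the outputs of that layer.

Let $k_l\ge3$ and let $k_{l+1}$ be a multiple of $q$. We call the block $S_{l+1}$ \textit{standard} if it consists of $k_l-2$ consecutive slabs of $k_{l+1}/q$ points each. We then choose knots $\tau_{l,1}<\cdots<\tau_{l,k_l}$, lying strictly between $S_{\le l}$ and $S_{>l+1}$, such that the $p$-th slab is contained in $(\tau_{l,p},\tau_{l,p+1})$.

We say that the first $l$ layers are \textit{admissible} if the following conditions hold.
\begin{itemize}
\item[(a)] None of their pre-activations vanishes on the sample.
\item[(b)] Some available $\R^q$-valued function $s_l$ vanishes on $S_{\le l}$, and the derivative of its restriction to $S_{\le l}$ with respect to the parameters of these layers is onto.
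\item[(c)] If $l<L$, some available function $\gamma_l$ is positive on $S_{\le l}$ and zero on $S_{>l}$. Moreover, for each $p\le k_l$, some available function equals $(t-\tau_{l,p})_+$ on $S_{>l}$.
\end{itemize}
If all $L$ layers are admissible, taking $s_L$ as the output gives the required regular zero.

\subsection{Key lemma}

\begin{lem}\label{l:step}
Assume that the first $l$ layers are admissible, that the later blocks are standard, and that $d_{l+1}\ge k_{l+1}+q+2$. Then layer $l+1$ can be chosen so that the first $l+1$ layers are admissible.
\end{lem}

\begin{proof}
Write $k=k_l$, $\tau_p=\tau_{l,p}$ and $m=k_{l+1}/q$. By a \textit{spline} we mean an element of the span of $1$ and the functions $(t-\tau_p)_+$. Its values at the $k$ knots and its final slope can be prescribed freely. By (c), every spline agrees on $S_{>l}$ with an available function. By adding a large multiple of $\pm\gamma_l$, we can also give this function either strict sign on $S_{\le l}$.

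Three kinds of auxiliary neurons are used.
\begin{itemize}
\item There are $q$ carriers, which transmit $s_l$ exactly thanks to a large positive bias.
\item One neuron has a positive pre-activation on $S_{\le l+1}$ and a negative one on $S_{>l+1}$. Its output is $\gamma_{l+1}$.
\item One neuron has a negative pre-activation on $S_{\le l}$ and pre-activation $1$ on $S_{>l}$.
\end{itemize}
The $k_{l+1}$ working neurons all have negative pre-activations on $S_{\le l}$. For $t\ge\tau_k$, the spline of the $p$-th working neuron is $t-\tau_{l+1,p}$, which ensures (c). If $l+1=L$, we take it to be $1$ there. Its values at $\tau_1,\ldots,\tau_{k-1}$ are still free.

Rank the points of each slab from $1$ to $m$, by increasing $t$ in odd slabs and by decreasing $t$ in even slabs. Once the value of a spline at $\tau_1$ is fixed, its values at the $k-2$ points of rank $j$ can be prescribed freely. They determine the values at $\tau_2,\ldots,\tau_{k-1}$, one after the other. In particular, the spline which equals $-1$ at $\tau_1$ and vanishes at the points of rank $j$ alternates in sign at these knots. It is thus negative at ranks below $j$ and positive at ranks above $j$.

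Fix an output coordinate and assign $m$ working neurons to it. Let $g_0$ be the corresponding coordinate of $s_l$, plus a multiple of the last auxiliary neuron, chosen so that $g_0>0$ on $S_{l+1}$. Suppose that $g_{j-1}$ vanishes at ranks below $j$ and has the strict sign $(-1)^{j-1}$ at the other points of $S_{l+1}$. For $M>0$, give the $j$-th neuron the spline $\zeta_j$ which equals $-1$ at $\tau_1$ and $|g_{j-1}|/M$ at the points of rank $j$. Set
\[
g_j=g_{j-1}+(-1)^jM(\zeta_j)_+ .
\]
As $M\to\infty$, $\zeta_j$ converges to the alternating spline described above. For large $M$, it follows that $\zeta_j$ is negative at ranks below $j$ and positive at the other ranks. Moreover, $g_j$ vanishes at ranks up to $j$ and has the sign $(-1)^j$ at the other ranks. We take $g_m$ as the coordinate of $s_{l+1}$. It vanishes on $S_{\le l+1}$, and (a) holds.

It remains to check the derivative. On $S_{\le l}$, we have $s_{l+1}=s_l$, and this remains true after a small change of the earlier layers or of the incoming weights of the working neurons. On $S_{l+1}$, a small change of $\zeta_j$ affects one output coordinate only. It has no effect at ranks below $j$, and it produces an arbitrary small change at rank $j$. The derivative is therefore block triangular with surjective diagonal blocks, which proves (b).
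\end{proof}

\subsection{End of the proof of Theorem \ref{th:all}}

Let
\begin{align}
k_l=q\Big\lfloor\frac{d_l-q-2}q\Big\rfloor\ge d_l-2q-1\ge3 .
\label{kl}
\end{align}
Take $S_1$ empty and the other blocks standard. The first layer made of the neurons $(t-\tau_{1,p})_+$ is admissible, with $s_1=0$ and $\gamma_1=0$. By Lemma \ref{l:step}, any $n$ distinct inputs are memorised when $qn=\sum_{l\ge2}(k_{l-1}-2)k_l$. Finally,
\[
P_1-qn\le2d_1+\sum_{l\ge2}\big[(2q+4)d_l+(2q+1)d_{l-1}\big]+2qd_L\le9qH .
\]

\subsection{Proof of Theorem \ref{th:gen}}

We may assume that $w/q$ exceeds a large absolute constant. If $d/w\le(q/w)^{1/4}$, the result follows from Theorem \ref{th:all}, since $P-P_1\le Pd/w$ and $H\le2P/w$. In the opposite case, we build two admissible layers which also exploit $W_1$. We take for $t$ the first coordinate, whose values on the sample are almost surely distinct.

The construction relies on one identity. If $\pi$ does not vanish on the sample, then for any function $\varphi$ and all small $\varepsilon>0$,
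\begin{align}
\frac{(\pi+\varepsilon\varphi)_+-\pi_+}\varepsilon=\one_{\{\pi>0\}}\,\varphi\qquad\text{on the sample.}
\label{switch}
\end{align}
We arrange for many neurons to share the same subtracted term, so that its cost is negligible.

\subsubsection{First part of the proof: layout of the sample}

Set
\[
b=\Big\lfloor\Big(\frac{\min(d,w)}q\Big)^{1/3}\Big\rfloor,\qquad R=qb^2,\qquad J=\Big\lfloor\frac{d_1-1}{R+2b+2}\Big\rfloor,\qquad m=\Big\lfloor\frac{d_2-2R-1}{qb+1}\Big\rfloor,\qquad k_2=qbm .
\]
Then $1/b=O((q/w)^{1/4})$ and $R\le\min(d,w)/b$. For $l\ge3$, we define $k_l$ by \eqref{kl} and we take $S_l$ standard.

The set $S_{\le2}$ consists of $J$ consecutive slabs. Slab $j$ is cut into consecutive segments $(j,0),\ldots,(j,b)$, as follows.
\begin{itemize}
\item Segment $(j,0)$ consists of consecutive groups $\mathcal A_{j,\alpha}$, $1\le\alpha\le b^2$, of $d-R$ points each.
\item For $1\le\beta\le b$, segment $(j,\beta)$ consists of consecutive groups $\mathcal B_{j,\beta,\mu}$, $1\le\mu\le m$, of $R$ points each.
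\end{itemize}
The total number $n$ of points satisfies
\[
qn=JR(d-R)+JRk_2+\sum_{l\ge3}(k_{l-1}-2)k_l .
\]
The numbers $d-R$, $JR$ and $k_l-2$ (for $l\ge2$) are at least $1-O(1/b)$ times $d$, $d_1$ and $d_l$, respectively. The biases and the output layer account for $O(P/b)$ parameters. Hence $qn\ge(1-O(1/b))P$, as required.

\subsubsection{Second part of the proof: two families of invertible matrices}

Identify $\{1,\ldots,R\}$ with the set of pairs $r=(o,\alpha)$, where $o\le q$ and $\alpha\le b^2$. We look for vectors $v_{j,r}\in\R^d$ whose first $R$ coordinates form the $r$-th basis vector of $\R^R$, and such that
\begin{align}
\sum_{j'\ge j}\ \sum_{\alpha'\ge\alpha}v_{j',(o,\alpha')}^\top x=0\qquad\text{for all }o,\ j,\ \alpha\text{ and }x\in\mathcal A_{j,\alpha}.
\label{first}
\end{align}
This linear system is block triangular. Its diagonal blocks are the square matrices formed by the last $d-R$ coordinates of the points of $\mathcal A_{j,\alpha}$.

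Consider first a fixed assignment of the sample indices to the groups. By (F4), the diagonal blocks are almost surely invertible, so that \eqref{first} determines the $v_{j,r}$ from the groups $\mathcal A_{j,\alpha}$ alone. For each $j$, the $R$ vectors $v_{j,r}$ are linearly independent, and so are the functions $v_{j,r}^\top\Psi$. Conditioning on the groups $\mathcal A_{j,\alpha}$ and using (F4) again, we find that the matrices
\begin{align}
\big(v_{j,r}^\top x\big)_{r\le R,\ x\in\mathcal B_{j,\beta,\mu}}
\label{second}
\end{align}
are almost surely invertible. There are finitely many assignments, so both conclusions also hold almost surely for the assignment given by the order of $t$.

\subsubsection{Third part of the proof: the first layer}

One neuron with a large bias transmits $t$. For each of the $J(b+1)$ segments, we use two neurons $(\tau-t)_+$, with two distinct values of $\tau$ in the gap that follows the segment. On the sample, these two neurons span $\one_{\{t<\tau\}}$ and $t\one_{\{t<\tau\}}$. Thus every function which is affine in $t$ on each segment and on $S_{>2}$ is available after the first layer.

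Let $\tau_j$ be one of the two values that follow slab $j$. We add the $JR$ neurons $(\tau_j-t+\varepsilon v_{j,r}^\top x)_+$, with $\varepsilon$ small. By \eqref{switch}, the functions
\[
\varphi_{j,r}(x)=\one_{\{t<\tau_j\}}\,v_{j,r}^\top x
\]
are available too. We have used $J(R+2b+2)+1\le d_1$ neurons.

\subsubsection{Fourth part of the proof: the second layer}

For each $\alpha$, let $\pi_\alpha$ be a piecewise affine function of the above kind which is positive on the groups $\mathcal A_{j,\alpha'}$ with $\alpha'\le\alpha$, and negative on the rest of the sample. By \eqref{switch}, $R+b^2\le2R$ neurons of the second layer make the functions
\[
g^{\mathcal A}_o=\sum_\alpha\one_{\{\pi_\alpha>0\}}\sum_j\varphi_{j,(o,\alpha)},\qquad o=1,\ldots,q,
\]
available. On $\mathcal A_{j,\alpha}$, the function $g_o^{\mathcal A}$ is the left hand side of \eqref{first}, and it is zero outside these groups. Hence it vanishes on the sample.

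Next, let $\kappa_{j,\beta,\mu}$ lie in the gap that follows $\mathcal B_{j,\beta,\mu}$. We use $k_2$ working neurons, indexed by $(o,\beta,\mu)$. The pre-activation $\zeta_{o,\beta,\mu}$ equals $\kappa_{j,\beta,\mu}-t$ on segment $(j,\beta)$, for every $j$, and equals $-1$ on the other segments. On $S_{>2}$, the pre-activation of the $p$-th working neuron is $t-\tau_{2,p}$.

We also use $m$ neurons with pre-activations $\bar\zeta_\mu$. Here $\bar\zeta_\mu$ equals $\kappa_{j,\beta,\mu}-t$ on every segment $(j,\beta)$ with $\beta\ge1$, and equals $-1$ elsewhere. The functions
\[
g^{\mathcal B}_o=\sum_\mu\Big[\sum_\beta(\zeta_{o,\beta,\mu})_+-(\bar\zeta_\mu)_+\Big]
\]
then vanish on $S_{\le2}$. One last neuron, with pre-activation $1$ on $S_{\le2}$ and $-1$ on $S_{>2}$, provides $\gamma_2$. We have used at most $2R+(qb+1)m+1\le d_2$ neurons.

\subsubsection{Final step of the proof}

Set $s_2=(g_o^{\mathcal A}+g_o^{\mathcal B})_{o\le q}$. Conditions (a) and (c) hold by construction, and $s_2$ vanishes on $S_{\le2}$. We check that its derivative is onto.

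Varying the last $d-R$ coordinates of the vectors $v_{j,r}$ changes $s_2$ on the groups $\mathcal A_{j,\alpha}$ only. The corresponding derivative is the invertible matrix of the system \eqref{first}.

Now add a small linear combination $\varphi$ of the functions $\varphi_{j,r}$ to $\zeta_{o,\beta,\mu}$. On $S_{\le2}$, this adds $\varphi$ to the $o$-th coordinate of $s_2$ on the groups $\mathcal B_{j,\beta,\mu'}$ with $\mu'\le\mu$, and it changes nothing else. For fixed $(o,\beta)$, this derivative is block triangular in $\mu$. Its diagonal block is the matrix of the $JR$ functions $\varphi_{j,r}$ at the $JR$ points of $\bigcup_j\mathcal B_{j,\beta,\mu}$. That matrix is itself block triangular in $j$, with the invertible diagonal blocks \eqref{second}.

Thus (b) holds, and the first two layers are admissible. Lemma \ref{l:step} provides the remaining layers, which completes the proof of Theorem \ref{th:gen}.

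\section{Classical results from topology and analysis}\label{app:facts}

\begin{itemize}
\item[(F1)] (Borsuk--Ulam theorem, see \cite{matousek}.) Every continuous odd map from the unit sphere of $\R^{n+1}$ to $\R^n$ has a zero.
\item[(F2)] (Sard's theorem, see \cite{lee}.) The critical values of a $C^\infty$ map between manifolds form a null set.
\item[(F3)] A locally Lipschitz map from a manifold of dimension $p$ to $\R^{p'}$ has a null image if $p<p'$. If $p=p'$, it sends null sets to null sets.
\item[(F4)] If $g_1,\ldots,g_r$ are linearly independent analytic functions on a connected open set $\Omega$, then $\det(g_j(z_i))_{i,j\le r}\ne0$ for almost every $(z_1,\ldots,z_r)$. Indeed, this determinant is analytic and not identically zero.
\end{itemize}

\end{document}
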